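# Invisible Clusters: The Limit of the Spectral Embedding Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral embedding norm of Cheng and Mishne detects a small cluster $\mathcal C$ by summing the squares of many Laplacian eigenvectors. Their guarantee needs the total weight $C$ between cluster and background to be small compared with $d\Delta$, where $d$ is the degree and $\Delta$ is an eigen-gap. They conjecture that this can be relaxed. We show that the norm can lose all information about the cluster at $C\approx d|\mathcal C|\Delta$, and not earlier. We construct simple regular graphs with a single cluster, of arbitrarily small relative size and conductance $\phi$, on which the norm is exactly constant for every eigenvalue cutoff and every spectral weighting. Both cluster and background have inner conductance at least $\sqrt\phi/7$, and this order is optimal. A weighted variant has simple spectrum, and all of its eigenvectors are bounded by $9/\sqrt n$.

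## 1 Introduction

In anomaly detection and related tasks, one looks for a small, weakly attached group of nodes in a large graph. The leading eigenvectors of the graph Laplacian often miss such a group, because the background has slow modes of its own [2]. A common remedy is to compute many more eigenvectors, in the expectation that some of them localize on the cluster.

Cheng and Mishne [1] turned this expectation into a theorem. They score each node by its *spectral embedding norm*, the sum of its squared entries in the first $|I|$ eigenvectors. They prove that a threshold on this score recovers the cluster when its connection to the background is very weak. Their experiments succeed well outside this range, and they conjecture that the hypotheses can be weakened. Could it be that every pronounced cluster shows up in the norm, provided that one looks deep enough or weights the eigenvalues suitably?

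In this paper we show that the answer is no, and we locate the connection strength at which total failure first becomes possible. Our graphs contain a set $\mathcal C$, with an arbitrarily small fraction $\delta$ of the nodes, which sends an arbitrarily small fraction $\phi$ of its edges to the background. It is essentially the only sparse cut. The parameters can be chosen so that $\mathcal C$ keeps 99% of its edges, while every background set of at most the same size loses 99%. Nevertheless, all nodes have the same embedding norm at every cutoff.

The example is extremal in two respects. With a weaker connection, the norm is always larger on average on the cluster at some depth. With a background whose inner conductance exceeds $\sqrt{8\phi}$, the norm cannot be constant at all depths.

Symmetry cannot produce such an example, since a vertex-transitive graph with a small cluster is covered by copies of it. Instead we build the two blocks from heat kernels on two different flat tori, and match their spectra through an identity between power series. A further step removes the edge weights.

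Section 2 gives the setting and a toy example. The results are stated in Section 3 and proved in Section 4, and Section 5 contains further comments.

**Notations.** For a finite set $\mathcal U$, the averaging matrix $\Pi_{\mathcal U}$ has all entries equal to $1/|\mathcal U|$. Matrices and vectors on a subset are extended by zero. The bracket $\langle\cdot,\cdot\rangle$ and $L^p$ norms refer to the uniform probability measure, while unit vectors are Euclidean. For matrices, $\|\cdot\|$ is the operator norm.

### 1.1 Related works

Nadler and Galun [2] showed that the leading eigenvectors can miss clusters of different scales. Guattery and Miller [4] gave graphs on which partitioning by polynomially many eigenvectors fails.

The closest work is that of Gunluk and Oliveira [5], who defeat the sweep cuts of *all* eigenvectors. They join two equal cycles, tune the eigenvalue of the cut to an eigenvalue of the cycle, rotate the common eigenspace, and split it by a perturbation. Their cut is balanced and its sides are isomorphic before the perturbation, so no localization is expected there. We treat a small cluster, whose normalized indicator is $\delta^{-1/2}$ times as large as a flat vector, and we must balance every eigenspace at once. Our Theorem 3.2 uses the same rotate-and-split device.

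Graphs whose return probabilities do not depend on the node are the *walk-regular* graphs of Godsil and McKay [6], and they need not be vertex-transitive. Benjamini et al. [7] showed that the returns to a single root do not reveal whether a graph is an expander. Abiad et al. [8] constructed cospectral regular graphs with different isoperimetric numbers. These last two results compare different graphs, whereas we hide a cluster from the return probabilities at all nodes of one graph. We know of no earlier walk-regular graphs with a small set whose conductance is below the inner conductance of both sides by an unbounded factor.

Several of our tools are borrowed. Integer power series that converge in a disc were studied by Harbater [17]. Expansion on tori is proved by the subadditivity argument of Kindler and O'Donnell [9] and by Weissler's hypercontractive inequality [10]. Replacing edges by mutually orthogonal designs goes back to Wallis [11], and our designs are variants of plateaued functions [12]. Flattening a basis by a Haar matrix is due to Olevskii [13]. The two converse bounds adapt arguments of Li and Yau [14] and Kröger [15].

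## 2 Spectral Embedding Norm and Its Contrast

### 2.1 Cluster and background

Let $W$ be a symmetric non-negative affinity matrix on $\mathcal V=\mathcal B\sqcup\mathcal C$, where $|\mathcal V|=n$ and $|\mathcal C|=\delta n$. Write $d(x)$ for the degrees, $D$ for the degree matrix, $\nu(\mathcal A)=\sum_{x\in\mathcal A}d(x)$, and $W(\mathcal A,\mathcal A')$ for the total weight between two sets. The conductance of a non-empty set and the connection strength are
$$\Phi(\mathcal A)=\frac{W(\mathcal A,\mathcal V\setminus\mathcal A)}{\nu(\mathcal A)},\qquad C=W(\mathcal B,\mathcal C).$$
In a $d$-regular graph, the *inner conductance* of a block $\mathcal U$ is
$$h(\mathcal U)=\min_{\mathcal A\subset\mathcal U,\ 0<|\mathcal A|\le|\mathcal U|/2}\frac{W(\mathcal A,\mathcal U\setminus\mathcal A)}{d|\mathcal A|}.$$

As in [1], $W_0$ is obtained by deleting the edges between the two blocks. Its degrees $d_0(x)$ are assumed positive, with minimum $\underline{d_0}$ and maximum $\overline{d_0}$.

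### 2.2 Embedding norm and contrast

Let $P=D^{-1}W$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and $D$-orthonormal eigenvectors $\psi_k$, and put $\mu_k=1-\lambda_k$. The embedding norm and its weighted form are
$$S_I(x)=\sum_{k\in I}\psi_k(x)^2,\qquad S_f(x)=\sum_{k=1}^n f(\lambda_k)\psi_k(x)^2,$$
where $f$ is any real function. The second form includes the heat kernel signature [3]. It also includes every $S_I$ for which $I$ does not split an eigenspace; the other $S_I$ depend on a choice of basis.

A regular graph is *walk-regular* if every power of $P$ has constant diagonal. By polynomial interpolation, this holds exactly when every $S_f$ is constant.

For $I=\{1,\dots,|I|\}$, let $\Delta(0)$ be the gap $\lambda_{|I|}-\lambda_{|I|+1}$ computed from $W_0$. Assumption 1 of [1] asks that these eigenvectors of $W_0$ consist of $K$ cluster indicators and $|I|-K$ flat background vectors, up to errors $\varepsilon_1,\varepsilon_2$. When the errors vanish, Assumption 2 reads
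$$\frac{\delta}{1-\delta}\,\frac{|I|-K}{K}<\frac{\underline{d_0}}{\overline{d_0}}.$$
Under these assumptions, the main theorem of [1] separates every node of $\mathcal C$ from every node of $\mathcal B$ if
$$C\le c\,\underline{d_0}\,\Delta(0),\tag{1}$$
where $c>0$ depends on the slack in the assumptions.

If every node must be classified correctly, then (1) is tight for a superficial reason. Take two uniform complete blocks, with loops and unit degrees, of sizes $m\ge2$ and $4m$. Add one node with a unit loop, and spread weight $a\le1$ from it evenly over each block. Whichever block receives this node, the assumptions hold with $|I|=2$, and $C=a\le2\underline{d_0}\Delta(0)$. No method can recover both partitions.

One ambiguous node says nothing about whether the cluster can be seen. We therefore put $I(s)=\{k:\mu_k\le s\}$ and $p=\nu(\mathcal C)/\nu(\mathcal V)$, and define the *contrast*
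$$\Gamma=\max_{s\ge0}\ \frac{1}{p\,|I(s)|}\sum_{x\in\mathcal C}d(x)S_{I(s)}(x).$$
This is the ratio of the degree-weighted means of the norm on $\mathcal C$ and on $\mathcal V$, at the best depth. We always have $\Gamma\ge1$, and walk-regular graphs have $\Gamma=1$.

### 2.3 A toy example

Let $\mathcal B$ consist of $3m$ equally spaced angles, with weights $2+2\cos(\alpha-\alpha')$. Let $\mathcal C$ consist of $m$ nodes with all weights equal to $4$, loops included. Give weight $1$ to each pair across the cut.

All degrees equal $7m$, and the eigenvalues of $P$ are $1$, $3/7$ and $0$. The eigenspace of $3/7$ is spanned by $\cos\alpha$ and $\sin\alpha$ on $\mathcal B$, together with $3\mathbf 1_{\mathcal C}-\mathbf 1_{\mathcal B}$. Its orthogonal projector has diagonal
$$\frac{9}{12m}\ \text{ on }\mathcal C,\qquad \frac1{12m}+\frac{2}{3m}=\frac9{12m}\ \text{ on }\mathcal B.$$
Hence every $S_f$ is constant.

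Here $\Phi(\mathcal C)=3/7$, so $\mathcal C$ is hardly a cluster. A smaller conductance calls for a narrower kernel on the circle, which creates more eigenvalues. Each of them needs a partner in the cluster, and supplying the partners creates still more. The main task is to close this process exactly.

## 3 Theoretical Analysis of Invisible Clusters

Fix an odd integer $r\ge3$ and a rational number $\phi\in(0,1/4]$. The background will be $r$ times as large as the cluster. All proofs are in Section 4.

### 3.1 Matching and realizing spectra

We encode a spectrum as a power series, in which the coefficient of $w^j$ is the multiplicity of the eigenvalue $z^j$. The heat kernel on a circle corresponds to
$$\theta(w)=\sum_{l\in\mathbb Z}w^{l^2}=1+2w+2w^4+\cdots.$$
A *theta product* is a non-empty finite product of series $\theta(w^j)$ with $j\ge1$. A *$J$-tail* is a series $1+\sum_{j\ge J}H_jw^j$ with non-negative integer coefficients that converges for $|w|<1$.

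**Proposition 1 (Matching).** *For every $J\ge2$ there are theta products $F,G$ and $J$-tails $H,H'$ such that*
$$FH=1-w+rw\,GH'.\tag{2}$$

The theta products will describe tori, and the tails will describe small corrections. Call a symmetric stochastic matrix $X$ on $\mathcal U$ *$\eta$-diffusive* if every $g:\mathcal U\to[0,1]$ with mean $a$ satisfies
$$\langle g,Xg\rangle\le\min\big\{a-0.42\sqrt\phi\,a(1-a),\ a^{1+\phi/2}\big\}+\eta\,a(1-a).\tag{3}$$

**Proposition 2 (Realization).** *Let $0<z\le1-\phi$, $0<\eta<1$ and $z^J/(1-z)\le\eta/2$. Let $F$ be a theta product and $H$ a $J$-tail, and write $FH=\sum_jZ_jw^j$. For every sufficiently large $N$ there is an $n_0$ with the following property.*

*For each multiple $n'$ of $n_0$, there is an $\eta$-diffusive walk-regular matrix $X$ of order $n'$, with positive entries, whose non-zero eigenvalues are $z^j$ with multiplicity $Z_j$, for $0\le j\le N$. In addition, either one of the following can be arranged:*

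*(i) $X$ has a real orthonormal eigenbasis with entries of modulus at most $\sqrt{2/n'}$.*

*(ii) If $z$ is rational, the entries of $X$ are rational.*

Random rounding of the weights would not preserve walk-regularity. The next proposition does so exactly.

**Proposition 3 (Removing weights).** *Let $P$ be a symmetric stochastic walk-regular matrix on $\mathcal V$ with rational entries, and let $\eta>0$. For some finite set $\mathcal U$, there is a simple walk-regular graph on $\mathcal V\times\mathcal U$ with Markov matrix*
$$P\otimes\Pi_{\mathcal U}+R,$$
*where $\|R\|\le\eta$ and $R$ annihilates all functions of the first coordinate alone.*

### 3.2 A cluster hidden at every depth

We can now state the main result.

**Theorem 3.1 (Invisible cluster).** *For every $\eta>0$ there is a connected simple $d$-regular graph on $\mathcal B\sqcup\mathcal C$, with $\delta=1/(r+1)$, such that:*

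*(a) Every $S_f$ is constant. In particular, $S_I\equiv|I|/(nd)$ whenever $I$ does not split an eigenspace.*

*(b) Each node of $\mathcal C$ has $\phi d$ neighbors in $\mathcal B$, each node of $\mathcal B$ has $\phi d/r$ neighbors in $\mathcal C$, and*
$$h(\mathcal B),\ h(\mathcal C)\ \ge\ \sqrt\phi/7.$$
*Every set with $0<|\mathcal A|\le n/2$ and $\Phi(\mathcal A)<\sqrt\phi/14$ satisfies $|\mathcal A\,\triangle\,\mathcal C|\le14\,\Phi(\mathcal A)|\mathcal C|/\sqrt\phi$.*

*(c) Every $\mathcal A\subset\mathcal B$ with $0<|\mathcal A|\le|\mathcal C|$ has $\Phi(\mathcal A)\ge1-r^{-\phi/2}-\eta$.*

*(d) Assumptions 1 and 2 of [1] hold with $K=1$, $I=\{1,2\}$ and $\varepsilon_1=\varepsilon_2=0$, and*
$$C=\overline{d_0}\,|\mathcal C|\,\Delta(0).$$

By (b), the smaller side of any cut of conductance $O(\phi)$ differs from $\mathcal C$ in $O(\sqrt\phi\,|\mathcal C|)$ nodes. Taking $\phi=0.01$, $r$ large and $\eta$ small in (c) gives the 99% example of the introduction.

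These graphs have repeated eigenvalues. One might hope that a cluster forces some eigenvector to localize once the eigenvectors are uniquely determined. This also fails.

**Theorem 3.2 (No localized eigenvector).** *There is a positive definite affinity matrix with positive entries, unit degrees and $n$ distinct eigenvalues, together with a splitting with*
$$\delta=\frac1{r+1},\qquad \Phi(\mathcal C)\le\phi,\qquad h(\mathcal B),\ h(\mathcal C)\ge\frac{\sqrt\phi}7,$$
*such that every eigenvector satisfies*
$$\sum_{x\in\mathcal C}\psi_k(x)^2=\delta,\qquad\max_x|\psi_k(x)|\le\frac9{\sqrt n}.\tag{4}$$

Thus $\sum_kc_k\psi_k(x)^2$ has the same mean on $\mathcal C$ and on $\mathcal B$ for all real coefficients $c_k$. No selection or reweighting of eigenvectors lets a threshold on the norm separate the blocks, even if the choice is made with knowledge of $\mathcal C$.

### 3.3 Optimality of the example

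The next two propositions concern arbitrary splittings. The first shows that the connection cannot be weaker.

**Proposition 4 (Visibility below the threshold).** *Let $\rho=\min_xd_0(x)/d(x)$.*

*(a) If $\Phi(\mathcal C)<\frac1M\sum_{k\le M}\mu_k$ for some $M\le n$, then $\Gamma>1/(pM)$.*

*(b) If $I=\{1,\dots,|I|\}$ and $\Delta(0)>0$, then*
$$\Gamma\ge\frac1{p|I|}\Big(1-\frac{\Phi(\mathcal C)}{\rho\,\Delta(0)}\Big).$$

For a regular graph with $1/\delta$ an integer, (a) gives $\Gamma>1$ as soon as $\Phi(\mathcal C)$ is below the mean of $\mu_1,\dots,\mu_{1/\delta}$. In Theorem 3.1 we have $\mu_1=0$ and $\mu_2=\dots=\mu_{r+1}=\phi(r+1)/r$, so this mean is exactly $\phi$. The threshold in (a) is therefore attained.

In the parameters of [1], part (b) says that on a regular graph
$$C\le(1-\sigma)\,\underline{d_0}\,|\mathcal C|\,\Delta(0)\quad\Longrightarrow\quad\Gamma\ge\frac{\sigma}{\delta|I|}.$$
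This contrast is large for a small cluster. At $C=\overline{d_0}|\mathcal C|\Delta(0)$, Theorem 3.1 gives a constant norm, and there $\overline{d_0}/\underline{d_0}\to1$ as $\phi\to0$. So for detection on average, (1) can be relaxed by a factor of order $|\mathcal C|$ and no further, and the leading constant is sharp.

The second proposition shows that the blocks cannot be much better connected internally.

**Proposition 5 (Inner conductance).** *In a walk-regular graph without loops, let $3\le|\mathcal C|\le n/4$. Then*
$$h(\mathcal B)\le\sqrt{8\,\Phi(\mathcal C)}.$$
*If each node sends at most a fraction $\epsilon\le1/2$ of its degree across the cut, then also $h(\mathcal B)h(\mathcal C)\le c_0\epsilon/\delta$, where $c_0$ is an absolute constant.*

For fixed $\delta$, neither lower bound on $h$ in Theorem 3.1(b) can thus be improved in order. Moreover, a cluster with constant inner conductance can be invisible only if the background has a cut of conductance $O(\epsilon/\delta)$.

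### 3.4 Extensions

1. *Several clusters.* For $r\ge3K$, use $K$ copies of the cluster block in (6) below, with $\beta=1-K\phi/r$, $q=\beta-\phi$, and weight $\phi/(rm)$ between different blocks. In (7), $uu^T$ becomes the projector onto the block-constant vectors of mean zero. The diagonal computation then gives $nP^l(x,x)=1+q^l((r+K)Z'(z^l)-1)$ at every node. Hence $K$ clusters can be hidden at once.

2. *Local post-processing.* The graph is regular. Any procedure that starts from scores $S_f$, and repeatedly updates each node by a common rule from its own value and the multiset of its neighbors' values, also has constant output.

## 4 Proofs

**Proof of Proposition 1.** We first find theta products with
$$F\equiv1-w+rwG\pmod{w^{J+1}}.$$
Start from $F=\theta^{(r-1)/2}$ and $G=1$, for which the congruence holds modulo $w^2$. Suppose that it holds modulo $w^j$, where $2\le j\le J$. All non-constant coefficients of $F$ and $G$ are even. So the coefficient of $w^j$ in $F-(1-w+rwG)$ is $2c$ for an integer $c$.

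Choose integers $a\ge0$ and $b\ge1$ with $c+a=rb$. Replace $F$ by $F\theta(w^j)^a$ and $G$ by $G\theta(w^{j-1})^b$. The lower coefficients of the difference do not change, and that of $w^j$ becomes $2c+2a-2rb=0$. This completes the induction.

By Jacobi's formula $\theta(w)=\prod_{i\ge1}(1-w^{2i})(1+w^{2i-1})^2$, the function $F$ has no zero in the open unit disc. It also has integer coefficients and constant term $1$. Therefore
$$\frac{1-w+rwG}{F}=1+w^{J+1}Q,$$
where $Q$ has integer coefficients and converges in the disc. Let $Q^*$ be obtained from $Q$ by taking absolute values of the coefficients, and set
$$H=1+w^{J+1}(Q+rGQ^*),\qquad H'=1+w^JFQ^*.$$
Since $rGQ^*$ dominates $Q^*$ coefficientwise, both are $J$-tails. Finally,
$$FH=1-w+rwG+rw^{J+1}FGQ^*=1-w+rwGH'.\qquad\square$$

**Proof of Proposition 2.** Write $F=\prod_{i=1}^b\theta(w^{j_i})$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

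*Step 1: the torus.* Let $\xi$ have independent centered Gaussian coordinates with variances $2j_i\log(1/z)$. Define $Tg(x)=\mathbb E\,g(x+\xi)$ on $\mathbb T^b$. This is convolution by a continuous positive function $\kappa_T$. The character with frequency $(l_1,\dots,l_b)$ has eigenvalue $z^{\sum j_il_i^2}$, so $F$ encodes the spectrum of $T$.

We claim that $T$ satisfies (3) with $\eta=0$. For $g:\mathbb T^b\to[0,1]$ with mean $a$, put
$$\Lambda(y)=\tfrac12\int\big[g(x)(1-g(x+y))+g(x+y)(1-g(x))\big]dx.$$
The quantity $s(1-t)+t(1-s)$ is the probability that independent Bernoulli variables with means $s,t$ differ, so it obeys the triangle inequality. Hence $\Lambda(ly)\le l\Lambda(y)$ for integers $l\ge1$. Since $\operatorname{Var}g\le a(1-a)$,
$$l\,(a-\langle g,Tg\rangle)\ge\mathbb E\,\Lambda(l\xi)=a-\langle g,T^{l^2}g\rangle\ge(1-z^{l^2})\,a(1-a).$$
Take $l=\lceil\phi^{-1/2}\rceil\le\frac32\phi^{-1/2}$. Then $z^{l^2}\le e^{-1}$, and $\frac23(1-e^{-1})>0.42$ gives the first bound.

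For the second bound we use Weissler's theorem [10]: the operator on $\mathbb T$ that multiplies the $l$-th Fourier coefficient by $e^{-tl^2}$ is a contraction from $L^{1+e^{-2t}}$ to $L^2$. Such bounds tensorize by Minkowski's inequality. Thus
$$\langle g,Tg\rangle=\|T^{1/2}g\|_2^2\le\|g\|_{1+z}^2\le a^{2/(1+z)}\le a^{1+\phi/2}.$$

*Step 2: the tail.* On the group $\mathbb G=\prod_{j=J}^N\mathbb Z/(H_j+1)$, define
$$\kappa_H(y)=1+\sum_{j=J}^Nz^j\big((H_j+1)\mathbf 1_{\{y_j=0\}}-1\big)\ \ge\ 1-\frac{z^J}{1-z}\ \ge\ \frac12.$$
The $j$-th bracket is the sum of the $H_j$ non-trivial characters of the $j$-th factor. Let $\kappa=\kappa_T\kappa_H$ on $\Omega=\mathbb T^b\times\mathbb G$. Convolution by $\kappa$ is within $z^J\le\eta/2$ of $T\otimes\Pi_{\mathbb G}$ in operator norm.

Every non-zero Fourier coefficient of $\kappa$ is a power of $z$. The value $z^j$ occurs at most $Z_j$ times, and exactly $Z_j$ times if $j\le N$. Let $\kappa'$ consist of the terms with $j\le N$. It is real and even, and
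$$\sup|\kappa-\kappa'|\le\sum_{j>N}Z_jz^j\longrightarrow0\qquad(N\to\infty).$$
The bound $\kappa\ge\frac12\min\kappa_T>0$ does not depend on $N$. So for large $N$ we have $\kappa'>0$ and $\sup|\kappa-\kappa'|\le\eta/4$.

*Step 3: sampling.* Take angles $\alpha_1,\dots,\alpha_M$, with repetitions allowed, such that
$$\sum_i\cos l\alpha_i=\sum_i\sin l\alpha_i=0\qquad(1\le l\le2N).\tag{5}$$
We also require a partition of $\mathbb T$ into $M$ equal arcs, with the $i$-th arc lying within a small distance $\zeta$ of $\alpha_i$. For any $\zeta>0$, sufficiently many equally spaced angles will do.

Let $\mathcal U=\{1,\dots,M\}^b\times\mathbb G\times\mathbb Z/M'$, where $M'\ge1$ is arbitrary. Thus $n_0=M^b|\mathbb G|$ and $n'=|\mathcal U|=M'n_0$. Each $u\in\mathcal U$ determines a point $\omega_u\in\Omega$, with the last coordinate ignored. Define
$$X(u,v)=\kappa'(\omega_u-\omega_v)/n'.$$
The characters in $\kappa'$ have torus frequencies of modulus at most $N$, so by (5) they remain orthonormal on $\mathcal U$. Hence $X$ is symmetric, positive and stochastic, with the stated spectrum. Characters have modulus one, so every power of $X$ has constant diagonal.

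The arcs partition $\Omega$ into boxes. Cut each box into $M'$ equal parts, to get one cell for each $u$. This identifies $X$ with an integral operator on $\Omega$ whose kernel is constant on pairs of cells. For small $\zeta$, that kernel is uniformly within $\eta/4$ of $\kappa'(\omega-\omega')$. The operator is therefore within $\eta$ of $T\otimes\Pi_{\mathbb G}$.

Both operators are symmetric and fix constants. So their quadratic forms at $g$ differ by at most $\eta\operatorname{Var}g$. Applying Step 1 to the average of $g$ over $\mathbb G$ proves (3).

*Step 4: the two options.* For (i), use equally spaced angles. Then $\mathcal U$ is an abelian group and $X$ is convolution by a real even function. The vectors $(\operatorname{Re}\chi+\operatorname{Im}\chi)/\sqrt{n'}$, over all characters $\chi$ of $\mathcal U$, form the required basis.

For (ii), start from $2L+1$ equally spaced angles, with $L\ge2N$ large. The square linear system
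$$\sum_i\sigma_i=1,\qquad\sum_i\sigma_i\cos l\alpha_i=\sum_i\sigma_i\sin l\alpha_i=0\quad(1\le l\le L)$$
is non-singular, with solution $\sigma_i=1/(2L+1)$. Rational points are dense on the circle, so we can move the angles arbitrarily little to make their sines and cosines rational. The solution is then rational and arbitrarily close to uniform.

Consecutive arcs of lengths $2\pi\sigma_i$ can thus be placed within $\zeta$ of their angles. Repeat each angle in proportion to $\sigma_i$, and subdivide its arc accordingly. This gives (5). The torus characters now take values in $\mathbb Q(\sqrt{-1})$. The characters of $\mathbb G$ enter $\kappa'$ only through the integer brackets of Step 2. Since $X$ is real, it is rational. $\square$

For Proposition 3 we need Boolean functions with a prescribed mean and a flat spectrum.

**Lemma 1.** *Let $p\in[0,1]$ be a dyadic rational. For every sufficiently large integer $a$, there is a function $f:\mathbb F_2^M\to\{0,1\}$, for some $M$, with mean $p$ and with all other Fourier coefficients in $\{0,\pm2^{-a}\}$.*

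*Proof.* We first find $f_0$ with mean $p$ whose other non-zero coefficients are signed powers of two. For $p\in\{0,1\}$, take a constant. If $p$ has denominator $2^l$ in lowest terms, then $p\pm2^{-l}\in[0,1]$ have smaller denominators. By induction, take functions $f_\pm$ for these means, on disjoint sets of variables. With a new sign variable $\sigma$, let
$$f_0=\tfrac{1+\sigma}2f_++\tfrac{1-\sigma}2f_-.$$
Its mean is $p$ and the coefficient of $\sigma$ is $2^{-l}$. Every other non-zero coefficient is, up to sign, half of a non-constant coefficient of $f_+$ or $f_-$.

Say $f_0$ is defined on $\mathbb F_2^s$. Let $\Sigma$ be the set of $c\ne0$ with $\hat f_0(c)\neq0$, and write $|\hat f_0(c)|=2^{-j_c}$. Put $t_b=s+j_b$ for $b\in\Sigma$, and let $t_0>s$ be arbitrary. For each $b\in\Sigma\cup\{0\}$, choose an $\mathbb F_2$-linear map $\iota_b:\mathbb F_2^s\to\mathbb F_{2^{t_b}}$ with kernel $\{0,b\}$. For variables $u_b,v_b\in\mathbb F_{2^{t_b}}$, define $B(u,v)\in\mathbb F_2^s$ by
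$$c\cdot B(u,v)=\sum_b\operatorname{Tr}(\iota_b(c)u_bv_b)\quad\text{for all }c\in\mathbb F_2^s.$$
Set $f(y,u,v)=f_0(y+B(u,v))$, so that
$$f=p+\sum_{c\in\Sigma}\hat f_0(c)(-1)^{c\cdot y}\prod_{b\ne c}(-1)^{\operatorname{Tr}(\iota_b(c)u_bv_b)}.$$

For $\alpha\ne0$, summing first over $u$ shows that every Fourier coefficient of $(-1)^{\operatorname{Tr}(\alpha uv)}$ on $\mathbb F_{2^t}^2$ equals $\pm2^{-t}$. So the non-zero coefficients of the $c$-th summand have modulus $2^{-a}$, where
$$a=j_c+\sum_{b\ne c}t_b=\sum_bt_b-s.$$
This does not depend on $c$, and different summands have different frequencies in $y$. Varying $t_0$ gives every large $a$. $\square$

**Proof of Proposition 3.** Choose $c>0$ such that all numbers $cP(x,y)$ are dyadic and less than $1$. For each unordered pair $e=\{x,y\}$, including $x=y$, Lemma 1 gives a function $f_e$ with mean $cP(x,y)$ on a binary vector space $\mathcal U_e$. Use one value of $a$ for all $e$, so large that $\sigma:=2^{-a}/c\le\eta$. After a translation we may assume $f_e(0)=0$.

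Let $\mathcal U=\prod_e\mathcal U_e$. Join $(x,u)$ to $(y,v)$ when $f_e(u_e+v_e)=1$ for $e=\{x,y\}$. This graph is simple and regular of degree $d=c|\mathcal U|$. Denote its Markov matrix by $\tilde P$.

For each character $\chi$ of $\mathcal U$, the matrix $\tilde P$ acts on $\mathbb R^{\mathcal V}\otimes\chi$ with entries $\hat f_{\{x,y\}}(\chi)/c$, where the $f_e$ are viewed as functions on $\mathcal U$. For trivial $\chi$ this matrix is $P$. For non-trivial $\chi$, at most one pair $e$ contributes, and its entry is $\pm\sigma$. The eigenvalues there lie in $\{0,\pm\sigma\}$.

Hence $\tilde P=P\otimes\Pi_{\mathcal U}+R$ with $R$ as stated, and
$$R^3=\sigma^2R,\qquad\tilde P^l=P^l\otimes\Pi_{\mathcal U}+R^l\quad(l\ge1).$$
The diagonals of $\tilde P$ and $\tilde P^2$ are $0$ and $1/d$. Since $P$ is walk-regular, $R$ and $R^2$ have constant diagonals. Then so does every $R^l$, and therefore every $\tilde P^l$. $\square$

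**Proof of Theorem 3.1.** We may assume $\eta\le0.02\sqrt\phi$. Put
$$\beta=1-\phi/r,\qquad q=\beta-\phi,\qquad z=q/\beta=1-\phi/\beta,$$
so that $z$ is rational and $8/11\le z\le1-\phi$. Choose $J\ge2$ with $z^J/(1-z)\le\eta/6$, and apply Proposition 1.

For large $N$, let $Z$ be the truncation of $FH$ at degree $N+1$, and let $Z'$ be the truncation of $GH'$ at degree $N$. By (2),
$$Z(w)-1=w\,(rZ'(w)-1).$$
For a suitable $m$, Proposition 2(ii) realizes $Z$ and $Z'$ by rational $(\eta/3)$-diffusive matrices $X$ on $\mathcal B$ and $Y$ on $\mathcal C$, where $|\mathcal B|=rm$ and $|\mathcal C|=m$. Define
$$P(x,y)=\begin{cases}\beta X(x,y),&x,y\in\mathcal B,\\ qY(x,y)+\phi/(rm),&x,y\in\mathcal C,\\ \phi/(rm),&\text{otherwise.}\end{cases}\tag{6}$$
This matrix is symmetric, positive and stochastic. The weight across the cut is $\phi$ from each cluster node and $\phi/r$ from each background node.

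Let $n=(r+1)m$. Let $u$ be the unit vector equal to $\sqrt{r/n}$ on $\mathcal C$ and $-1/\sqrt{rn}$ on $\mathcal B$. Then $uu^T=\Pi_{\mathcal B}+\Pi_{\mathcal C}-\Pi_{\mathcal V}$ and
$$P=\Pi_{\mathcal V}+q\,uu^T+\beta(X-\Pi_{\mathcal B})+q(Y-\Pi_{\mathcal C}),\tag{7}$$
where the four terms have mutually orthogonal ranges.

*Part (a).* For $l\ge1$, the diagonals of $X^l$ and $Y^l$ are $Z(z^l)/(rm)$ and $Z'(z^l)/m$. So for $x\in\mathcal C$,
$$nP^l(x,x)=1+rq^l+(r+1)q^l\big(Z'(z^l)-1\big)=1+q^l\big((r+1)Z'(z^l)-1\big).$$
For $x\in\mathcal B$, using $\beta z=q$,
$$nP^l(x,x)=1+\frac{q^l}r+\frac{r+1}r\,\beta^l\big(Z(z^l)-1\big)=1+q^l\big((r+1)Z'(z^l)-1\big).$$
Thus $P$ is walk-regular.

Apply Proposition 3 with $\eta/3$. From now on, $\mathcal B$ and $\mathcal C$ denote $\mathcal B\times\mathcal U$ and $\mathcal C\times\mathcal U$, and $n$ is the new order. The resulting simple graph satisfies (a). Its leading eigenvalues are $1$ and then $q$, with multiplicity $r$.

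*Part (b).* The neighbor counts hold because $R$ annihilates both block indicators. The Markov matrices of the two induced graphs are
$$X\otimes\Pi_{\mathcal U}+\frac{R_{\mathcal{BB}}}\beta,\qquad Y'\otimes\Pi_{\mathcal U}+\frac{R_{\mathcal{CC}}}{1-\phi},\qquad\text{where }Y'=\frac{qY+(\phi/r)\Pi}{1-\phi}.\tag{8}$$
Here $\Pi$ is the averaging matrix of order $m$. Since $Y\succeq\Pi$ and $Y'$ is a convex combination of the two, $Y'$ is $(\eta/3)$-diffusive. Each remainder in (8) annihilates the functions of the first coordinate and has norm at most $4\eta/9$. Hence both matrices in (8) are $\eta$-diffusive.

Apply (3) to an indicator with mean $a\le1/2$. Each node keeps at least $3/4$ of its edges in its own block, so
$$h(\mathcal B),\ h(\mathcal C)\ge\tfrac34\cdot0.4\sqrt\phi\cdot\tfrac12=0.15\sqrt\phi>\sqrt\phi/7.\tag{9}$$
In particular, the graph is connected.

Now let $0<|\mathcal A|\le n/2$ and $\tau:=7\Phi(\mathcal A)/\sqrt\phi<1/2$. Let $\mathcal A^*$ be the union of those blocks of which $\mathcal A$ contains more than half. By (9), $|\mathcal A\triangle\mathcal A^*|\le\tau|\mathcal A|$. Therefore $|\mathcal A|/2<|\mathcal A^*|<3n/4\le|\mathcal B|$. This forces $\mathcal A^*=\mathcal C$ and $|\mathcal A\triangle\mathcal C|\le2\tau|\mathcal C|$.

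*Part (c).* Here $a=|\mathcal A|/|\mathcal B|\le1/r$. The second bound in (3) gives $1-\Phi(\mathcal A)\le a^{\phi/2}+\eta$.

*Part (d).* Each matrix in (8) has $1$ as a simple eigenvalue. The largest remaining eigenvalue of the two is $z$, which occurs in $X$ with multiplicity $r-1$. The normalized block indicators therefore satisfy Assumption 1 with zero errors, and $\Delta(0)=1-z=\phi/\beta$.

We have $\underline{d_0}=(1-\phi)d$ and $\overline{d_0}=\beta d$. Assumption 2 follows from $1/r<3/4$, and
$$C=\phi d|\mathcal C|=\overline{d_0}|\mathcal C|\Delta(0).\qquad\square$$

**Proof of Theorem 3.2.** We first construct, for each $s\ge2$, an orthogonal $s\times s$ matrix $O$, with columns indexed from $0$, such that
$$O_{i0}=s^{-1/2},\qquad\sum_{j\ge1}|O_{ij}|\le5\quad\text{for every row }i.$$
Split the row indices recursively, dividing each set of size $t\ge2$ into parts of sizes $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$. Each split contributes one column: a unit vector of mean zero that is supported on the set and constant on each part. Its entries have modulus at most $\sqrt{2/t}$. The $l$-th smallest split set containing a given index has size at least $2^{l-1}+1$. So each row sum is at most $\sqrt2/(1-2^{-1/2})<5$.

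Now form the weighted matrix (6), using option (i) of Proposition 2. The estimate (9) holds for it by the same argument. By (7), the vector $u$ and the non-constant basis vectors of $X$ and $Y$ form an eigenbasis of $P$ on $\mathbf 1^\perp$. We divide this basis into packets $(v_0,\dots,v_{s-1})$, each lying in one eigenspace.

- The eigenvalue $q$ gives one packet with $s=r$. It consists of $v_0=u$ and $r-1$ background vectors.
- For $1\le j\le N$, the eigenvalue $qz^j$ has $Z'_j$ cluster vectors and $rZ'_j$ background vectors. The eigenvalue $0$ has $m-Z'(1)$ cluster vectors and $rm-Z(1)=r(m-Z'(1))$ background vectors. These give packets with $s=r+1$, each consisting of one cluster vector $v_0$ and $r$ background vectors.

In every packet, only $v_0$ is non-zero on $\mathcal C$. There it satisfies $\sum_{\mathcal C}v_0^2=s\delta$ and $|v_0|\le\sqrt{2s/n}$.

Replace the packet by the vectors $\psi_i=\sum_jO_{ij}v_j$. On $\mathcal C$ we have $\psi_i=v_0/\sqrt s$, so the mass is $\delta$ and the entries have modulus at most $\sqrt{2/n}$. On $\mathcal B$, since $|\mathcal B|\ge3n/4$,
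$$|\psi_i|\le\frac1{r\sqrt n}+5\sqrt{\frac8{3n}}<\frac9{\sqrt n}.$$
Together with the constant vector $\psi_1$, this gives an orthonormal eigenbasis satisfying (4).

Finally, let $W=P+\sum_{k\ge2}\zeta_k\psi_k\psi_k^T$, with small positive $\zeta_k$ chosen to make the eigenvalues distinct. This matrix is positive definite, has unit degrees, and has the same eigenbasis. The added term is positive semidefinite, so $\Phi(\mathcal C)\le\phi$. Positivity of the entries and the strict inequality in (9) persist for small $\zeta_k$. $\square$

**Proof of Proposition 4.** Let $a_k=(\psi_k^TD\mathbf 1_{\mathcal C})^2/\nu(\mathcal C)$. Then $\sum_ka_k=1$ and $\sum_ka_k\mu_k=\Phi(\mathcal C)$. By Cauchy–Schwarz, $a_k\le\sum_{x\in\mathcal C}d(x)\psi_k(x)^2$. Hence
$$\Phi(\mathcal C)=\int_0^\infty\Big(1-\sum_{k\in I(s)}a_k\Big)ds\ge\int_0^\infty\big(1-\Gamma p|I(s)|\big)_+ds.\tag{10}$$
If $\Gamma p\le1/M$, the last integral is at least $\frac1M\sum_{k\le M}\mu_k$. This proves (a).

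For (b), let $D_0$ be the degree matrix of $W_0$. We have $D-W\succeq D_0-W_0$ and $D\preceq D_0/\rho$. The min-max principle gives $\mu_{|I|+1}\ge\rho\Delta(0)$. So $|I(s)|\le|I|$ for $s<\rho\Delta(0)$, and (10) yields $\Phi(\mathcal C)\ge\rho\Delta(0)(1-\Gamma p|I|)$. $\square$

**Proof of Proposition 5.** Scale the degrees to $1$. For a block $\mathcal U$, let $0=\gamma_1(\mathcal U)\le\gamma_2(\mathcal U)\le\cdots$ be the eigenvalues of the form
$$\mathcal E_{\mathcal U}(g)=\tfrac12\sum_{x,y\in\mathcal U}P(x,y)(g(x)-g(y))^2.$$
Cheeger's inequality gives $h(\mathcal U)\le\sqrt{2\gamma_2(\mathcal U)}$. So in each claim we may assume that the relevant $\gamma_2$ are positive.

By walk-regularity, at every node $x$,
$$\sum_{k\in I(s)}\tfrac12\sum_{y\in\mathcal V}P(x,y)(\psi_k(x)-\psi_k(y))^2=\frac1n\sum_{k\in I(s)}\mu_k\le\frac{s|I(s)|}n.$$
Sum the Poincaré inequality
$$\sum_{x\in\mathcal U}\psi_k(x)^2\le\frac{(\psi_k^T\mathbf 1_{\mathcal U})^2}{|\mathcal U|}+\frac{\mathcal E_{\mathcal U}(\psi_k)}{\gamma_2(\mathcal U)}$$
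over $k\in I(s)$. The first terms on the right add up to at most $1$, by Bessel's inequality. We obtain
$$|I(s)|\,\frac{|\mathcal U|}n\Big(1-\frac s{\gamma_2(\mathcal U)}\Big)\le1.\tag{11}$$

The test vector $\mathbf 1_{\mathcal C}-\delta\mathbf 1$ gives $\mu_2\le\frac43\Phi(\mathcal C)$. Taking $\mathcal U=\mathcal B$ and $s=\mu_2$ in (11) gives $\gamma_2(\mathcal B)\le3\mu_2\le4\Phi(\mathcal C)$. This proves the first claim.

For the second, put $\gamma=\gamma_2(\mathcal C)$ and note that $\gamma_2(\mathcal B)\le4\epsilon$. If $\gamma\le4\epsilon$, then $h(\mathcal B)h(\mathcal C)\le8\epsilon$. Otherwise, take $\mathcal U=\mathcal C$ and $s=\gamma/2$ in (11). This gives $\mu_l>\gamma/2$ for $l=\lfloor2/\delta\rfloor+1$, and the size assumptions ensure $l\le|\mathcal B|$.

The $\mathcal B$-submatrix of $\mathrm{Id}-P$ is the matrix of $\mathcal E_{\mathcal B}$ plus a diagonal matrix with entries at most $\epsilon$. By interlacing, $\gamma_l(\mathcal B)\ge\gamma/2-\epsilon\ge\gamma/4$.

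The improved Cheeger inequality [16] states that a weighted graph with normalized Laplacian eigenvalues $\tilde\mu_1\le\tilde\mu_2\le\cdots$ has conductance $O(l\,\tilde\mu_2/\sqrt{\tilde\mu_l})$, for every $l\ge2$. Apply it to the graph induced on $\mathcal B$, whose degrees lie in $[1/2,1]$. It gives $h(\mathcal B)=O(l\epsilon/\sqrt\gamma)$. Multiplying by $h(\mathcal C)\le\sqrt{2\gamma}$ finishes the proof. $\square$

## 5 Further Comments

*Norms and angles.* The cluster is hidden from the lengths of the embedded vectors, but their angles reveal it. In Theorem 3.1, formula (7) gives
$$\sum_{k\le r+1}\psi_k(x)\psi_k(y)=\frac{\mathbf 1_{\mathcal C}(y)}{d|\mathcal C|}\qquad(x\in\mathcal C).$$
So the first $1/\delta$ eigenvectors determine the cluster exactly, while the norms at all depths together say nothing about its location.

*Scope of the example.* The construction is a worst case, with a tuned connection strength. It limits what can be proved from conductance and from the assumptions of [1]. It does not contradict the conjecture of [1] that weaker conditions suffice for typical data.

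*Open questions.* Our graphs have very large order and degree, and we have not tried to minimize either. We do not know whether a unique small cluster can be exactly invisible in graphs of bounded degree. We also do not know whether the product bound in Proposition 5 is attained when $h(\mathcal C)$ lies strictly between the orders $\sqrt\phi$ and $1$.

## References

[1] X. Cheng and G. Mishne, Spectral embedding norm: looking deep into the spectrum of the graph Laplacian, *SIAM J. Imaging Sci.* 13 (2020); arXiv:1810.10695.

[2] B. Nadler and M. Galun, Fundamental limitations of spectral clustering, *NIPS* 2006.

[3] J. Sun, M. Ovsjanikov and L. Guibas, A concise and provably informative multi-scale signature based on heat diffusion, *Computer Graphics Forum* 28 (2009).

[4] S. Guattery and G. L. Miller, On the quality of spectral separators, *SIAM J. Matrix Anal. Appl.* 19 (1998).

[5] K. Gunluk and T. Oliveira, Polynomial lower bounds on eigenvector sweeps for sparsest cut, arXiv:2612.36995.

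[6] C. D. Godsil and B. D. McKay, Feasibility conditions for the existence of walk-regular graphs, *Linear Algebra Appl.* 30 (1980).

[7] I. Benjamini, G. Kozma, L. Lovász, D. Romik and G. Tardos, Waiting for a bat to fly by (in polynomial time), arXiv:math/0310435.

[8] A. Abiad, N. van de Berg, E. Juliano, H. Reijnders, R. Simoens, T. van Veluw and J. Wittebol, The edge-isoperimetric number of graphs and their powers, arXiv:2601.17519.

[9] G. Kindler and R. O'Donnell, Gaussian noise sensitivity and Fourier tails, *CCC* 2012.

[10] F. B. Weissler, Logarithmic Sobolev inequalities and hypercontractive estimates on the circle, *J. Funct. Anal.* 37 (1980).

[11] W. D. Wallis, Construction of strongly regular graphs using affine designs, *Bull. Austral. Math. Soc.* 4 (1971).

[12] Y. Zheng and X.-M. Zhang, Plateaued functions, *ICICS* 1999.

[13] A. M. Olevskii, *Fourier Series with Respect to General Orthogonal Systems*, Springer, 1975.

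[14] P. Li and S.-T. Yau, On the Schrödinger equation and the eigenvalue problem, *Comm. Math. Phys.* 88 (1983).

[15] P. Kröger, Upper bounds for the Neumann eigenvalues on a bounded domain in Euclidean space, *J. Funct. Anal.* 106 (1992).

[16] T. C. Kwok, L. C. Lau, Y. T. Lee, S. Oveis Gharan and L. Trevisan, Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap, *STOC* 2013.

[17] D. Harbater, Convergent arithmetic power series, *Amer. J. Math.* 106 (1984).
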